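# The Cost of the No-Loss Clause in Perpetual Public Private Partnerships with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Public Private Partnership model of Hajjej, Hillairet, Mnif and Pontier, the utility of the rent must cover the consortium's cost of effort at every instant. We ask what this no-loss clause costs the public. It costs nothing if the effort is observable. Under moral hazard we give the answer as $\varepsilon=\delta\sigma^2\to0$, where $\delta$ is the common discount rate and $\sigma$ the volatility. We assume smooth non-degenerate data, bounded rent and effort, a positive marginal cost at zero effort, and a zero reservation value. With the clause, the public's loss per unit of time relative to the first best is equivalent to $\sqrt{(\varepsilon/2)\log(1/\varepsilon)}$, whatever the utility, cost and production functions. If any fixed running deficit is allowed, the loss is an explicit constant times $\varepsilon\log(1/\varepsilon)$, up to $O(\varepsilon)$. This case includes Sannikov's model with bounded payments. Finally, we give equivalents of the loss and of the consortium's value that hold uniformly in the permitted deficit.

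*Keywords:* Public Private Partnership, moral hazard, limited liability, HJB equation, rate of convergence.

## 1 Introduction

In a Public Private Partnership (PPP), a public entity pays a rent to a consortium that operates an infrastructure. The public sees the social value of the project, but not the effort behind it. Hajjej, Hillairet, Mnif and Pontier [4] model this relationship as a perpetual contract, following Sannikov [14]. Their admissible set contains a condition that Sannikov's does not. The rent $R$ and the effort $A$ must satisfy
$$U(R_t-k)-h(A_t)\ge0\qquad\text{at all times},\tag{1.1}$$
where $U$ is the consortium's utility, $k$ the mean operating cost and $h$ the cost of effort. We call (1.1) the *no-loss clause*.

The clause looks harmless, since the first-best contract satisfies it. It serves in [4] to make the contract acceptable to the consortium. In a variant with stopping, [5, Lemma 3.3] even asserts that best responses satisfy it automatically. However, the clause forbids the public to let a consortium with a poor record rebuild its stake by working at a loss. The aim of this paper is to compute the cost of that prohibition in the perpetual model.

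That patient parties can approach the first best goes back to Radner [13], and to Sannikov [14] in continuous time. Possamaï and Touzi [12] give a rigorous treatment of Sannikov's problem and study when the agent earns an informational rent. Bovo, De Angelis and Villeneuve [2] find such a rent on a finite horizon. Hajjej, Hillairet and Mnif [6] compare the first-best and second-best values of a related model.

Rates of convergence have mostly been studied in discrete time. Square-root rates appear in Hörner and Takahashi [7] for repeated games, and in the performance bounds of Chassang [3] under limited liability. The closest work is that of Sugaya and Wolitzky [15]. They determine the power order of the inefficiency, which in their agency problem is that of the discount rate. Per-period coverage of costs is studied, under adverse selection, by Belloni, Chen and Sun [1]. We know of no earlier result on the cost of (1.1), nor of a sharp equivalent for the loss in Sannikov's model at zero reservation value.

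We replace the right-hand side of (1.1) by $-m$ and write $\Lambda(\varepsilon,m)$ for the public's loss relative to the first best, where $\varepsilon=\delta\sigma^2$. Under Assumption 2.1 below, with zero reservation value, we prove that as $\varepsilon\to0$
$$\Lambda(\varepsilon,0)\sim\sqrt{\frac\varepsilon2\log\frac1\varepsilon},\qquad \Lambda(\varepsilon,m)=C_m\,\varepsilon\log\frac1\varepsilon+O(\varepsilon)\quad(m>0\text{ fixed}),$$
with $C_m$ explicit. The clause therefore changes the order of the cost of moral hazard, and the resulting leading term does not depend on preferences or technology. We refine the first formula to an error $O(\varepsilon\log(1/\varepsilon))$ and describe the whole transition between the two regimes. The lower and upper bounds both come from one ordinary differential equation for the Legendre transform of the loss.

Section 2 states the model and the results. Section 3 reduces the problem to the differential equation. Section 4 analyses that equation and treats the example of [4].

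## 2 Perpetual contracts with a bounded running deficit

### 2.1 Rent, effort and the no-loss clause

We use the weak formulation, as in [5, 14]. The social value $X$ is the canonical process on $C(\mathbb R_+)$, with $X_0$ given. An *effort* is a progressive process $A$ with values in $[0,\bar a]$. Under the associated law $\mathbb P^A$,
$$dX_t=(\varphi(A_t)+k)\,dt+\sigma\,dW^A_t,$$
where $W^A$ is a Brownian motion. These laws are equivalent on every finite time interval, and we add the corresponding null sets to the filtration of $X$. A *rent* is a progressive process $R$ with values in $[k,\bar r]$.

The objective functions of the consortium and the public are those of [4], multiplied by $\delta$:
$$J^C(R,A)=\mathbb E^A\!\int_0^\infty\!\delta e^{-\delta t}\big(U(R_t-k)-h(A_t)\big)dt,$$
$$J^P(R,A)=\mathbb E^A\!\int_0^\infty\!\delta e^{-\delta t}\big(\varphi(A_t)-R_t+k\big)dt.$$

It is convenient to work with $u=U(R-k)$ and $c=h(A)$. We set
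$$G=U^{-1},\qquad f=\varphi\circ h^{-1},\qquad \bar u=U(\bar r-k),\qquad\bar c=h(\bar a).$$

**Assumption 2.1.**

- $U$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $U(0)=0$, $U'>0$, $U''<0$ and $U'(0+)=\infty$.
- $\varphi$ and $h$ are $C^3$ on $[0,\infty)$ and vanish at $0$. On $[0,\infty)$ they satisfy $\varphi'>0$, $h'>0$, $\varphi''\le0\le h''$ and $\varphi''<h''$.
- $k<\bar r<\infty$ and $u_*<\bar c<\infty$, where $u_*$ is the maximizer of $f-G$ on $[0,\bar u]$.

Then $f'>0$, $f''<0$ and $G'(0)=0$, so $u_*$ is unique and positive. The cap $\bar r$ is allowed to bind.

A contract $(R,A)$ is *incentive compatible* if $A$ maximizes $J^C(R,\cdot)$. Zero effort is always available, so such a contract meets the zero reservation value. For $m\in[0,\bar c]$, let
$$\mathcal C_m=\{(u,c)\in[0,\bar u]\times[0,\bar c]:\ u-c\ge-m\}.$$
Let $\mathcal A_m$ be the set of incentive compatible contracts with $(u_t,c_t)\in\mathcal C_m$ almost everywhere. The case $m=0$ is the clause (1.1). The case $m=\bar c$ imposes nothing and is Sannikov's model with bounded payments.

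### 2.2 First best and decomposition of the loss

Set
$$\Pi=f(u_*)-G(u_*)>0,\qquad\lambda=f'(u_*).$$
We have $G'(u_*)\le\lambda$, with equality if $u_*<\bar u$. Define
$$\ell(u,c)=\Pi-f(c)+G(u)-\lambda(u-c)=\ell_1(c)+\ell_2(u),$$
where
$$\ell_1(c)=f(u_*)+\lambda(c-u_*)-f(c),\qquad \ell_2(u)=G(u)-G(u_*)-\lambda(u-u_*).$$
By Assumption 2.1, on $[0,\bar u]\times[0,\bar c]$,
$$C^{-1}(c-u_*)^2\le\ell_1(c)\le C(c-u_*)^2,\qquad \ell_2(u)\ge C^{-1}(u-u_*)^2.\tag{2.1}$$
Here and below, $C$ is a positive constant that may change from line to line and depends on neither $\varepsilon$ nor $m$. The symbol $\asymp$ denotes two-sided bounds with such constants.

Every contract satisfies
$$\Pi-J^P=\lambda J^C+D,\qquad D:=\mathbb E^A\!\int_0^\infty\delta e^{-\delta t}\ell(u_t,c_t)\,dt\ge0.\tag{2.2}$$
Thus $\Pi$ is the first-best value, that is, the best value under the sole constraint $J^C\ge0$. It is attained by $u=c=u_*$, which satisfies (1.1). Equation (2.2) splits the public's loss into a transfer to the consortium and a deadweight loss $D$. We study
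$$\Lambda(\varepsilon,m)=\Pi-\sup_{\mathcal A_m}J^P.$$
The time change of Section 3.1 shows that this depends on $(\delta,\sigma)$ only through $\varepsilon=\delta\sigma^2$.

**Remark 2.2.** Lemma 3.5 of [4] states that the public obtains the first best when $J^C=0$, which would give $\Lambda=0$. The contract used there pays a constant rent for a positive effort, and is not incentive compatible. In fact, if $J^C=0$ for an incentive compatible contract, comparison with zero effort forces $u=0$, and then $c=0$ and $J^P=0$. We use the model of [4], but none of its results.

### 2.3 Main results

Assumption 2.1 is in force from now on. We write $N=\log(1/\varepsilon)$, and all limits are taken as $\varepsilon\to0$.

Let $\Phi$ be the standard Gaussian distribution function, and let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. Define
$$K(y)=\max_{0\le c\le u_*}2f'(c)^2\big(y-\Pi+f(c)-G(c)\big),$$
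$$\beta=\Pi\exp\int_0^\Pi\Big(\frac{2\lambda^2}{K(y)}-\frac1y\Big)dy.$$
The integrand is bounded, as shown in Section 4.1.

**Theorem 2.3 (with the clause).** We have
$$\Lambda(\varepsilon,0)=\sqrt{2\pi}\,\beta\;I\Big(\frac{\sqrt\varepsilon}{2\sqrt\pi\,\beta}\Big)+O(\varepsilon N).\tag{2.3}$$
In particular,
$$\Lambda(\varepsilon,0)^2=\frac\varepsilon2\Big(N-\log N+2+\log(2\beta^2)+o(1)\Big).\tag{2.4}$$

For $m>0$, set
$$\theta_m=\max_{0\le c\le m}2cf'(c)^2,\qquad \kappa=\frac1{2\lambda^2}\Big(\frac1{|f''(u_*)|}+\frac{\mathbf 1_{\{G'(u_*)=\lambda\}}}{G''(u_*)}\Big)^{-1}.$$

**Theorem 2.4 (with a fixed deficit, or no clause).** For every $m_0\in(0,\bar c]$, uniformly in $m\in[m_0,\bar c]$,
$$\Lambda(\varepsilon,m)=\Big(\frac\lambda{\theta_m}+\kappa\Big)\varepsilon N+O(\varepsilon).$$

To join the two regimes, let $\Gamma_m=2m/\theta_m$ and $\Gamma_0=f'(0)^{-2}$. Note that $f'(0)^{-2}\le\Gamma_m\le f'(m)^{-2}$. Set
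$$\alpha=\min\Big\{\frac12,\frac{\log^+(1/m)}N\Big\},\qquad \xi=\sqrt{m^2+\Big(\frac\alpha{\lambda^2}+(1-2\alpha)\Gamma_m\Big)\varepsilon N}\;-\;m,$$
with $\alpha=1/2$ when $m=0$.

**Theorem 2.5 (the transition).** Uniformly in $m\in[0,\bar c]$,
$$\Lambda(\varepsilon,m)=(1+o(1))\,(\lambda\xi+\kappa\varepsilon N).$$
Moreover, let $m=m(\varepsilon)$ be arbitrary. Every family of contracts in $\mathcal A_m$ with $\Pi-J^P=(1+o(1))\Lambda(\varepsilon,m)$ gives the consortium the value $J^C=(1+o(1))\,\xi$.

In particular, a permitted deficit $m=o(\sqrt{\varepsilon N})$ is worth nothing to leading order. For $m=\varepsilon^\alpha$ with fixed $0<\alpha<1/2$,
$$\Lambda(\varepsilon,m)\sim\frac\lambda2\Big(\frac\alpha{\lambda^2}+\frac{1-2\alpha}{f'(0)^2}\Big)\varepsilon^{1-\alpha}N.$$
When $m\to0$, the loss is asymptotically a pure transfer to the consortium. When $m>0$ is fixed, the part $\kappa\varepsilon N$ is deadweight.

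## 3 Reduction to a differential equation

### 3.1 Incentive compatible contracts

We measure time in units of $1/\delta$ and replace $X_t$ by $\delta(X_{t/\delta}-X_0)-kt$. The discount rate becomes $1$. Identifying a contract with $(u,c)$, we have
$$dX_t=f(c_t)\,dt+\sqrt\varepsilon\,dB^c_t\qquad\text{under }\mathbb P^c,$$
where $B^c$ is a Brownian motion. The next lemma is Sannikov's martingale argument [14], in the form we need.

**Lemma 3.1.**

(i) If $(u,c)$ is incentive compatible, there is a bounded continuous process $V\ge0$ with $V_0=J^C$ and
$$dV_t=(V_t-u_t+c_t)\,dt+Z_t\big(dX_t-f(c_t)\,dt\big).\tag{3.1}$$
Here $\mathbb E^c\int_0^\infty e^{-2t}Z_t^2dt<\infty$, and $Z_t\ge1/f'(c_t)$ almost everywhere on $\{c_t>0\}$.

(ii) Conversely, suppose that a bounded adapted $V$ satisfies (3.1), and that $c_t$ maximizes $b\mapsto Z_tf(b)-b$ on $[0,\bar c]$. Then $(u,c)$ is incentive compatible and $J^C=V_0$.

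**Proof.** Let $V$ be a bounded solution of (3.1), and let $b$ be any effort-cost process. The process
$$M^b_t=e^{-t}V_t+\int_0^te^{-s}(u_s-b_s)\,ds$$
is bounded and starts at $V_0$, and $\mathbb E^bM^b_\infty=J^C(u,b)$. Its drift under $\mathbb P^b$ is
$$e^{-t}\big[(Z_tf(b_t)-b_t)-(Z_tf(c_t)-c_t)\big].\tag{3.2}$$
Under the hypothesis of (ii), this drift is non-positive, and it vanishes for $b=c$. This proves (ii).

For (i), let $V_t=\mathbb E^c\big[\int_t^\infty e^{-(s-t)}(u_s-c_s)ds\mid\mathcal F_t\big]$. The martingale representation property is preserved by locally equivalent changes of measure [8, Theorem III.5.24]. Applied to the bounded martingale $M^c$, it gives (3.1) and the integrability of $Z$.

Stopping all effort at time $t$ on $\{V_t<0\}$ gains at least $e^{-t}\mathbb E^cV_t^-$. Hence $V\ge0$.

Finally, let $b_t$ be the maximizer of $b\mapsto Z_tf(b)-b$ on $[0,c_t]$. Then (3.2) is non-negative, so $M^b$ is a bounded $\mathbb P^b$-submartingale. Incentive compatibility makes its expectation constant, so (3.2) vanishes almost everywhere. Thus $c_t$ is the maximizer, and $Z_tf'(c_t)\ge1$ where $c_t>0$. ∎

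### 3.2 Formal derivation of the dual equation

For a function $L$, write
$$\mathcal D^{u,c,z}L(x)=\ell(u,c)-L(x)+(x-u+c)L'(x)+\frac\varepsilon2z^2L''(x).$$
Let $L(x)$ be the least deadweight loss compatible with $J^C=x$. Formally, $L(0)=\Pi$, and $L$ solves the HJB equation
$$\min_{(u,c)\in\mathcal C_m}\mathcal D^{u,c,1/f'(c)}L=0.$$

We apply the classical Legendre transformation $q=-L'(x)$, $y=L(x)+qx$. It gives $y'(q)=x$ and turns the HJB equation into $y''=-\varepsilon/H_m(q,y)$, where
$$H_m(q,y)=\max_{(u,c)\in\mathcal C_m}2f'(c)^2\big(y+q(c-u)-\ell(u,c)\big).\tag{3.3}$$
In view of (2.2), one expects $\Lambda$ to be close to $y(\lambda)$. The proofs below do not rely on this derivation. They start from (3.3), which defines a Lipschitz function of $(q,y)$.

**Lemma 3.2.** Let $q\ge0$, $y>0$ and $w=y+mq$.

(a) $H_m\ge2\lambda^2y$ and $H_m\ge C^{-1}\big(y+q\min(q,m)\big)$.

(b) $H_m\le2f'(0)^2w$ and $H_m\le2\lambda^2w(1+Cw)$.

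(c) $H_m\ge2f'(m)^2(w-C)$. If $m\le\bar c-u_*$, then also $H_m\ge2f'(u_*+m)^2(w-Cm^2)$.

(d) If $m\ge m_0>0$ and $y\le\Pi$, then, with constants depending on $m_0$,
$$H_m=\theta_mq+O(1),\qquad\text{and}\qquad H_m=\frac{q^2}{2\kappa}+O(q^3+y)\quad\text{for }q\le1.$$

**Proof.** (a) The choice $(u_*,u_*)$ gives the first bound. For the second, choose $(u_*,u_*+t)$ with $t=\eta\min(q,m)$. If $\eta>0$ is a small enough constant, this pair is in $\mathcal C_m$, and $qt-\ell_1(u_*+t)\ge qt/2$ by (2.1).

(b) The bracket in (3.3) is at most $w-\ell_1(c)$, which gives the first bound. With $d=|c-u_*|$, (2.1) gives
$$2f'(c)^2(w-\ell_1(c))\le2\lambda^2w+Cdw-C^{-1}d^2\le2\lambda^2w+Cw^2.$$

(c) Choose $(0,m)$ and $(u_*,u_*+m)$ respectively.

(d) The function $y-\ell$ is bounded. Since $f'$ decreases, the maximum of $2f'(c)^2(c-u)$ over $\mathcal C_m$ is $\theta_m$. This gives the first estimate.

For the second, note that $H_m(q,y)=H_m(q,0)+O(y)$, and that it suffices to treat small $q$. By (2.1), a pair $(u,c)\in[0,\bar u]\times[0,\bar c]$ with $q(c-u)-\ell(u,c)\ge0$ lies within $Cq$ of $(u_*,u_*)$. For small $q$, such a pair belongs to $\mathcal C_m$ and has $f'(c)^2=\lambda^2+O(q)$. Hence
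$$H_m(q,0)=(2\lambda^2+O(q))\Big(\max_c\{q(c-u_*)-\ell_1(c)\}+\max_u\{q(u_*-u)-\ell_2(u)\}\Big).$$
By Taylor's formula, the first maximum is $q^2/(2|f''(u_*)|)+O(q^3)$. If $G'(u_*)=\lambda$, the second is $q^2/(2G''(u_*))+O(q^3)$. Otherwise $u_*=\bar u$, and the second is zero for $q\le\lambda-G'(u_*)$. ∎

From now on $\varepsilon$ is below a threshold that does not depend on $m$.

**Lemma 3.3.** There exist $\bar q>0$ and an increasing concave function $y\in C^2([0,\bar q])$ such that
$$y''(q)=-\frac{\varepsilon}{H_m(q,y(q))},\qquad y(0)=\varepsilon,\qquad y(\bar q)=\Pi,\qquad y'(\bar q)=0.\tag{3.4}$$
With $x_0=y'(0)$, they satisfy
$$x_0^2\le C\varepsilon N,\qquad \bar q\asymp\varepsilon^{-1/2}+m/\varepsilon.\tag{3.5}$$

**Proof.** We write $H$ for $H_m(q,y(q))$. Solve the equation from $y(0)=\varepsilon$ and $y'(0)=x_0>0$, and let $\bar q$ be the first zero of $y'$. Before $\bar q$, Lemma 3.2 gives
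$$2\lambda^2\varepsilon\le H\le C\big(\varepsilon+(x_0+m)q\big).$$
Since $y'(q)=x_0-\varepsilon\int_0^qH^{-1}$, it follows that $\bar q$ is finite, and that $\bar q\to0$ and $y(\bar q)\to\varepsilon$ as $x_0\to0$. As $y''(\bar q)<0$, the value $y(\bar q)$ is continuous in $x_0$.

Multiplying the equation by $2y'$ and integrating gives
$$y'(q)^2=2\varepsilon\int_{y(q)}^{y(\bar q)}\frac{dy}H.\tag{3.6}$$
In particular $x_0^2\le\lambda^{-2}\varepsilon\log(y(\bar q)/\varepsilon)$. So $y(\bar q)\to\infty$ as $x_0\to\infty$, and some $x_0$ gives $y(\bar q)=\Pi$. For this choice, $x_0^2\le C\varepsilon N$, and $\bar q\ge(\Pi-\varepsilon)/x_0\to\infty$ uniformly in $m$.

Integrating the equation twice gives
$$y(p)=\varepsilon+\varepsilon\int_0^{\bar q}\frac{\min(q,p)}H\,dq=\varepsilon+py'(p)+\varepsilon\int_0^p\frac qH\,dq.\tag{3.7}$$
Since $y(1)\le\varepsilon+x_0\to0$, we deduce
$$\varepsilon\int_1^{\bar q}\frac{q-1}H\,dq=\Pi-y(1)\asymp1.$$
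By concavity, $\Pi q/\bar q\le y(q)\le\Pi$. On $[1,\bar q]$, Lemma 3.2(a),(b) therefore gives
$$C^{-1}q\,(1/\bar q+m)\le H\le C\bar q\,(1/\bar q+m).$$
Hence $\varepsilon\bar q^2\asymp1+m\bar q$, which is the second part of (3.5). ∎

### 3.3 Verification theorem

We fix a solution given by Lemma 3.3.

**Theorem 3.4.** Every contract in $\mathcal A_m$ satisfies
$$D+pJ^C\ge y(p)-\varepsilon\qquad\text{for all }p\in[0,\bar q].\tag{3.8}$$
Moreover,
$$y(\lambda)-\varepsilon\le\Lambda(\varepsilon,m)\le y(\lambda)+C(\varepsilon+x_0^2).\tag{3.9}$$

**Proof.** The map $y'$ is a decreasing $C^1$ diffeomorphism from $[0,\bar q]$ onto $[0,x_0]$. Define
$$L(x)=y(q)-qx\qquad\text{for }x=y'(q).$$
Then $L'(x)=-q$ and $\varepsilon L''(x)=H$. So $L$ is convex and $C^2$, with $L(0)=\Pi$, $L(x_0)=\varepsilon$ and $L'(x_0)=0$. Furthermore,
$$\mathcal D^{u,c,z}L(x)=\tfrac12z^2H-\big(y(q)+q(c-u)-\ell(u,c)\big).\tag{3.10}$$

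*Step 1: the lower bound.* We claim that (3.10) is non-negative whenever $(u,c)\in\mathcal C_m$ and either $z\ge1/f'(c)$ or $c=0$.

If $z\ge1/f'(c)$, this follows from (3.3) and $H>0$. If $c=0$, we check that the bracket in (3.10) is non-positive:

- For $q\ge\lambda$, it equals $y(q)-\Pi-G(u)-(q-\lambda)u\le0$.
- For $q\le\lambda$, it is at most $y(\lambda)-\ell_1(0)$. This is negative for small $\varepsilon$, because $y(\lambda)\le\varepsilon+\lambda x_0$.

Let $\underline L=L-\varepsilon$ on $[0,x_0]$ and $\underline L=0$ on $[x_0,\infty)$. This function is bounded, convex and $C^1$, with a bounded piecewise continuous second derivative. We set $\underline L''(x_0)=0$. By the claim and $\ell\ge0$, we have $\mathcal D^{u,c,z}\underline L\ge0$ on $\mathbb R_+$ for the same triples $(u,c,z)$.

Take a contract in $\mathcal A_m$, with $(V,Z)$ as in Lemma 3.1(i). Itô's formula gives
$$\underline L(V_0)\le\mathbb E^c\Big[\int_0^Te^{-t}\ell(u_t,c_t)\,dt+e^{-T}\underline L(V_T)\Big].$$
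Letting $T\to\infty$, we obtain $D\ge\underline L(J^C)$. By convexity, $\underline L(x)+px\ge y(p)-\varepsilon$ for all $x\ge0$. This proves (3.8). Taking $p=\lambda$ and using (2.2) gives the left half of (3.9).

*Step 2: a supersolution on $[0,u_*]$.* We may assume $x_0\le u_*/2$. Choose a constant $M\ge4\Pi/u_*^2$ such that $\ell_1(c)\le\frac M2(c-u_*)^2$ on $[0,\bar c]$. Put $d=M(x_0^2+\varepsilon/\lambda^2)$ and
$$\overline L(x)=\begin{cases}L(x)+d,&0\le x\le x_0,\\ \varepsilon+d+M(x-x_0)^2,&x_0\le x\le u_*.\end{cases}$$
Then $\overline L$ is $C^1$, and $\overline L\ge\Pi$ at both endpoints.

For every $x$ there is a pair $(u,c)\in\mathcal C_m$ with $\mathcal D^{u,c,1/f'(c)}\overline L(x)\le0$. On $[0,x_0]$, take a maximizer in (3.3) and use (3.10). On $[x_0,u_*]$, take $(u,c)=(u_*,u_*-x)$. The first-order term then vanishes and $f'(c)\ge\lambda$, so
$$\mathcal D^{u,c,1/f'(c)}\overline L(x)\le\frac M2x^2+\frac{M\varepsilon}{\lambda^2}-d-M(x-x_0)^2\le0.$$

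For fixed $(u,c)$, the left-hand side is continuous in $x$ on each of the two closed intervals, with one-sided derivatives at $x_0$. By compactness, there is a step function $x\mapsto(u(x),c(x))\in\mathcal C_m$, with finitely many steps, such that
$$\mathcal D^{u(x),c(x),1/f'(c(x))}\overline L(x)\le\varepsilon\qquad\text{on }[0,u_*].\tag{3.11}$$

*Step 3: the contract.* Consider the equation
$$dV_t=\big(V_t-u(V_t)+c(V_t)\big)dt+\frac{dX_t-f(c(V_t))\,dt}{f'(c(V_t))},\qquad V_0=y'(\lambda),\tag{3.12}$$
with coefficients extended by constants outside $[0,u_*]$. Under $\mathbb P^0$, the process $X/\sqrt\varepsilon$ is a Brownian motion. The drift is bounded and measurable. The diffusion coefficient is bounded, bounded away from zero and of bounded variation. Under these conditions, Nakao's theorem [11] gives a unique strong solution. Thus $V$ is adapted to $X$.

Let $\tau$ be the exit time of $V$ from $(0,u_*)$.

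- Before $\tau$, set $(u_t,c_t)=(u(V_t),c(V_t))$ and $Z_t=1/f'(c_t)$.
- From $\tau$ on, freeze $V$ and set $u_t=V_\tau$, $c_t=0$ and $Z_t=0$.

By Lemma 3.1(ii), this contract is in $\mathcal A_m$ and $J^C=y'(\lambda)$.

Since $G(u_*)\le\lambda u_*$, we have $\ell(V_\tau,0)\le\Pi\le\overline L(V_\tau)$ on $\{\tau<\infty\}$. Itô's formula up to $\tau$, together with (3.11), then gives $D\le\overline L(V_0)+\varepsilon$. By (2.2),
$$\Pi-J^P\le L(V_0)+\lambda V_0+d+\varepsilon=y(\lambda)+d+\varepsilon.$$
This is the right half of (3.9). ∎

**Remark 3.5.** Lemma 3.1(i) uses only deviations that reduce the effort. The results are therefore unchanged if the consortium's deviations must also respect the clause. In addition, under the recommended effort, Nakao's theorem applies to (3.12) as an equation driven by $B^c$. So the contracts of Step 3 are also adapted to the driving Brownian motion, as required in the strong setting of [4].

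## 4 Asymptotic behaviour of the loss

### 4.1 With the clause: proof of Theorem 2.3

For small $y$, equation (3.4) with $m=0$ is close to $yy''=-\varepsilon/(2\lambda^2)$. Up to scaling, this is the equation $II''=-1$, through which the Gaussian profile also appears in the work of Mertens and Zamir [10] on repeated games.

*Step 1: the equation is autonomous for $q\ge\lambda$.* The bracket in (3.3) equals
$$y-\Pi+f(c)-G(u)-(q-\lambda)(u-c).$$
For $q\ge\lambda$ it decreases in $u$, so the maximum over $\mathcal C_0$ has $u=c$. Values $c>u_*$ may be discarded, since both $f'$ and $f-G$ are then smaller than at $u_*$. Therefore $H_0(q,y)=K(y)$ for $q\ge\lambda$ and $y>0$.

By Lemma 3.2(a),(b), for every $q\ge0$,
$$0\le\frac1y-\frac{2\lambda^2}{H_0(q,y)}\le C.\tag{4.1}$$
In particular, $\beta$ is well defined.

*Step 2: integration on $[0,\lambda]$.* Let $y_1=y(\lambda)$. By (3.5), $y_1\le C\sqrt{\varepsilon N}$. For $q\le\lambda$, Step 1, (3.6) and (4.1) give
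$$\lambda^2y'(q)^2=\varepsilon\Big(\log\frac\beta{y(q)}+O(y_1)\Big).$$
The logarithm is at least $N/3$ for small $\varepsilon$. Define
$$T(y)=\int_0^y\frac{ds}{\sqrt{\log(\beta/s)}}\qquad(0<y<\beta).$$
On $[0,\lambda]$ we obtain
$$\frac d{dq}T(y(q))=\frac{\sqrt\varepsilon}\lambda\big(1+O(y_1/N)\big).$$
Since $T(\varepsilon)=O(\varepsilon/\sqrt N)$, integration yields $T(y_1)=\sqrt\varepsilon+O(\varepsilon/\sqrt N)$.

The substitution $s=\beta e^{-t^2/2}$ shows that
$$T(\beta e^{-z^2/2})=2\sqrt\pi\,\beta\,\Phi(-z)\qquad(z>0).$$
Hence $T^{-1}(t)=\sqrt{2\pi}\,\beta\,I\big(t/(2\sqrt\pi\beta)\big)$. The derivative of $T^{-1}$ is $\sqrt{\log(\beta/T^{-1})}$, which is $O(\sqrt N)$ on $[\sqrt\varepsilon/2,2\sqrt\varepsilon]$. So
$$y_1=T^{-1}(\sqrt\varepsilon)+O(\varepsilon).$$
Together with (3.9) and (3.5), this proves (2.3).

*Step 3: the expansion.* Write $T^{-1}(\sqrt\varepsilon)=\beta e^{-z^2/2}$ with $z>0$. Mills' ratio satisfies $\Phi'(z)/\Phi(-z)=z+z^{-1}+O(z^{-3})$. Therefore
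$$\beta^2e^{-z^2}=\frac\varepsilon2\big(z^2+2+o(1)\big).$$
Taking logarithms gives $z^2=N-\log N+\log(2\beta^2)+o(1)$. By (2.3), $\Lambda(\varepsilon,0)^2=\beta^2e^{-z^2}+o(\varepsilon)$, and (2.4) follows. ∎

### 4.2 With a fixed deficit: proof of Theorem 2.4

Let $m\ge m_0$ and fix $p>0$. In this subsection, constants may depend on $m_0$ and $p$. We show that
$$x_0^2=O(\varepsilon),\qquad y(p)=\Big(\frac p{\theta_m}+\kappa\Big)\varepsilon N+O(\varepsilon).\tag{4.2}$$
The theorem then follows from (3.9).

By (3.5), $\log\bar q=N+O(1)$. By Lemma 3.2(a),
$$H\ge C^{-1}(\varepsilon+q^2)\ \text{ on }[0,1],\qquad H\ge C^{-1}q\ \text{ on }[1,\bar q].\tag{4.3}$$

*Large $q$.* On $[1,\bar q]$, Lemma 3.2(d) and (4.3) give $1/H=1/(\theta_mq)+O(q^{-2})$. Thus
$$\int_1^{\bar q}\frac{\min(q,p)}H\,dq=\frac p{\theta_m}N+O(1).\tag{4.4}$$

*Small $q$.* For $q\le1$, (4.3) gives
$$y'(q)=\varepsilon\int_q^{\bar q}\frac{ds}{H}\le C\varepsilon\Big(\frac1{q+\sqrt\varepsilon}+N\Big).$$
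In particular $x_0\le C\sqrt\varepsilon$. We also get $y'(q)\le C\varepsilon^{3/4}q^{-1/2}$, and so $y(q)\le\varepsilon+C\varepsilon^{3/4}q^{1/2}$.

On $[\sqrt\varepsilon,1]$, Lemma 3.2(d) and (4.3) now give
$$\Big|\frac qH-\frac{2\kappa}q\Big|\le C\,\frac{q^3+y(q)}{q^3}\le C\big(1+\varepsilon q^{-3}+\varepsilon^{3/4}q^{-5/2}\big).$$
The right-hand side has a bounded integral over $[\sqrt\varepsilon,1]$. By (4.3), the integral of $q/H$ over $[0,\sqrt\varepsilon]$ is also bounded. Replacing $q$ by $\min(q,p)$ changes the integral over $[0,1]$ by $O(1)$. Hence
$$\int_0^1\frac{\min(q,p)}H\,dq=\kappa N+O(1).\tag{4.5}$$
Inserting (4.4) and (4.5) in (3.7) proves (4.2). ∎

The logarithm in (4.5) is of the kind found by Lasry and Lions [9] for the cost of keeping a diffusion away from a boundary when the drift has a quadratic cost.

### 4.3 The transition: proof of Theorem 2.5

The definition of $\xi$ gives
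$$\xi(\xi+2m)\asymp\varepsilon N,\qquad\text{so that}\quad\varepsilon N=O(\xi).\tag{4.6}$$
We prove that, along every sequence $(\varepsilon,m)$ with $\varepsilon\to0$, and for each fixed $p>0$,
$$y(p)=p\,\xi+\kappa\varepsilon N+o(\xi),\qquad x_0^2=o(\xi).\tag{4.7}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $m\ge m_0>0$.* Here $\alpha\to0$ and $\xi\sim\varepsilon N/\theta_m$. So (4.7) follows from (4.2).

*Case 2: $m\to0$.* By (4.6) and (3.5), both $\varepsilon N$ and $x_0^2$ are $o(\xi)$. It remains to prove $y(p)\sim p\xi$.

Set $w(q)=y(q)+mq$, $w_1=w(p)$, $\bar w=w(\bar q)$ and $x_1=y'(p)$. Multiplying (3.4) by $2w'$ and integrating gives
$$(x_1+m)^2-m^2=2\varepsilon\int_{w_1}^{\bar w}\frac{dw}H.\tag{4.8}$$

We first locate the endpoints. By (3.5),
$$\bar w\asymp1+m^2/\varepsilon,\qquad w_1\le C\big(m+\sqrt{\varepsilon N}\big)\to0.$$
By Lemma 3.2(b), the right-hand side of (4.8) is at least $\varepsilon f'(0)^{-2}\log(\Pi/w_1)$, which eventually exceeds $\varepsilon$. Concavity then gives
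$$w_1\ge p(x_1+m)\ge p\max(m,\sqrt\varepsilon).$$
Since $\max(m,\sqrt\varepsilon)=\varepsilon^\alpha$, we conclude that
$$\log(1/w_1)=\alpha N+O(\log N),\qquad\log\bar w=(1-2\alpha)N+O(1).\tag{4.9}$$

Next we estimate $H$ for $q\ge p$. There $w\ge mp$, so $m^2/w\to0$ uniformly. Fix a small $\eta>0$. Lemma 3.2(a),(b),(c) gives
$$H=2\lambda^2w\,\big(1+O(\eta)+o(1)\big)\qquad\text{if }w\le\eta,$$
$$H=2f'(0)^2w\,\big(1+O(\eta)+o(1)\big)\qquad\text{if }w\ge1/\eta,$$
and $H\ge w/C$ in between. The middle range contributes $O(\log(1/\eta))$ to the integral in (4.8). The last range may be empty, in which case $\log\bar w=O(\log(1/\eta))$.

Using (4.9), and letting $\eta\to0$ after $\varepsilon\to0$, we find
$$(x_1+m)^2-m^2=\Big(\frac\alpha{\lambda^2}+\frac{1-2\alpha}{f'(0)^2}+o(1)\Big)\varepsilon N.$$
The bracket is bounded away from zero, and $\Gamma_m\to f'(0)^{-2}$. The map $s\mapsto\sqrt{m^2+s}-m$ is increasing and concave and vanishes at $0$, so it does not increase relative errors. Hence $x_1\sim\xi$.

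It remains to bound the last integral in (3.7). For $q\le p$, concavity gives $y(q)\ge\varepsilon+qx_1$. By Lemma 3.2(a), we have $H\ge(\varepsilon+q^2)/C$ on $[0,m]$ and $H\ge q(x_1+m)/C$ on $[m,p]$. With (4.6), this yields
$$\varepsilon\int_0^p\frac qH\,dq\le C\varepsilon N+\frac{C\varepsilon}{x_1+m}\le C\xi\Big(\xi+m+\frac1N\Big)=o(\xi).$$
Thus $y(p)=px_1+o(\xi)$, and (4.7) is proved.

*Conclusion of the proof.* The first assertion of the theorem follows from (4.7) and (3.9). For the second, the contracts in question satisfy
$$D+\lambda J^C=\lambda\xi+\kappa\varepsilon N+o(\xi).$$
Subtracting this from (3.8) and using (4.7), we get
$$(p-\lambda)J^C\ge(p-\lambda)\xi+o(\xi).$$
The choices $p=2\lambda$ and $p=\lambda/2$ give $J^C\sim\xi$. ∎

### 4.4 An example

The numerical example of [4] takes
$$U(x)=\sqrt x,\qquad\varphi(a)=a+\log(1+a),\qquad h(a)=\tfrac23\sqrt{1+a}\,(a+4)-\tfrac83.$$
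With $\bar r-k\ge1$ and $\bar a=3$, Assumption 2.1 holds.

Put $s=\sqrt{1+a}$. Then $h=\frac23(s^3+3s-4)$, $f'(h)=1/s$ and $1/|f''(h)|=2s^2(s^2+1)$. The first-best effort solves $4s^4+12s^2-16s=3$, so $s\approx1.107$. This gives
$$\Pi\approx0.225,\qquad\lambda\approx0.903,\qquad\kappa\approx0.103,\qquad\theta_{\bar c}=10/3.$$
Without the clause, the loss is asymptotic to a constant times $\varepsilon N$. That constant is about $0.374$, of which $0.271$ is a transfer to the consortium. With the clause, the loss is asymptotic to $\sqrt{\varepsilon N/2}$.

## Conclusion

Under Assumption 2.1 and with zero reservation value, the no-loss clause accounts for almost all of the public's loss when $\delta\sigma^2$ is small. It raises the loss from order $\varepsilon\log(1/\varepsilon)$ to $\sqrt{(\varepsilon/2)\log(1/\varepsilon)}$, and to leading order this amount goes to the consortium. Allowing a running deficit much larger than $\sqrt{\varepsilon\log(1/\varepsilon)}$ removes all but a vanishing fraction of it. The results are asymptotic, and do not cover unequal discount rates or the case $h'(0)=0$.

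## References

[1] A. Belloni, B. Chen, P. Sun. Computation of optimal dynamic mechanism with participation requirements. Working paper, Duke University (2016).

[2] A. Bovo, T. De Angelis, S. Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287 (2026).

[3] S. Chassang. Calibrated incentive contracts. *Econometrica* 81, 1935–1971 (2013).

[4] I. Hajjej, C. Hillairet, M. Mnif, M. Pontier. Optimal contract with moral hazard for Public Private Partnerships. arXiv:1703.01754 (2017).

[5] I. Hajjej, C. Hillairet, M. Mnif. Optimal stopping contract for Public Private Partnerships under moral hazard. arXiv:1910.05538, version of May 2020.

[6] I. Hajjej, C. Hillairet, M. Mnif. The value of the information in the moral hazard setting. arXiv:2304.03341 (2023).

[7] J. Hörner, S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory* 165, 332–359 (2016).

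[8] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, second edition. Springer (2003).

[9] J.-M. Lasry, P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Mathematische Annalen* 283, 583–630 (1989).

[10] J.-F. Mertens, S. Zamir. The normal distribution and repeated games. *International Journal of Game Theory* 5, 187–197 (1976).

[11] S. Nakao. On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations. *Osaka Journal of Mathematics* 9, 513–518 (1972).

[12] D. Possamaï, N. Touzi. Is there a Golden Parachute in Sannikov's principal-agent problem? arXiv:2007.05529 (2020).

[13] R. Radner. Repeated principal-agent games with discounting. *Econometrica* 53, 1173–1198 (1985).

[14] Y. Sannikov. A continuous-time version of the principal-agent problem. *Review of Economic Studies* 75, 957–984 (2008).

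[15] T. Sugaya, A. Wolitzky. Nonrecursive dynamic incentives: a rate of convergence approach. *Theoretical Economics* 20, 1461–1520 (2025).
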